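# The Exact Power Envelope for Testing a Submatrix of a High-Dimensional Precision Matrix under the Unrestricted Gaussian Null

Claude

*Autonomous unpublished manuscript*

## Abstract

High-dimensional tests for conditional dependence between two groups of variables, such as two gene pathways, are usually calibrated by assuming a sparse and well-conditioned precision matrix. We ask what can be detected when the level must hold for every nonsingular Gaussian distribution satisfying the null, and the sample size $n$ does not exceed the number $d$ of conditioning variables. The answer is governed by the rank $h$ of the tested submatrix. We find the exact finite-sample supremum of the power over alternatives of rank at most $h$. If $\limsup n/d<1$ and the nonzero partial canonical correlations are of larger order than $n^{-1/2}$, the best power at each alternative reaches this envelope asymptotically, and it tends to one if and only if $nh/d\to\infty$.

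We also construct a polynomial-time test with finite-sample level over the whole null. It adapts to sparse, well-conditioned alternatives. For groups of equal size and an exact pilot standardization, it attains the minimax separation rate for interactions of high effective rank. Applied to all pairs of pathways, it controls the false discovery rate under every nonsingular Gaussian distribution.

**Keywords:** Between pathway interactions; conditional independence; false discovery rate; minimax separation; power envelope; precision matrix; Wishart distribution

## 1 Introduction

Deciding whether two sets of variables remain dependent after adjustment for many others is a basic task in network inference. For Gaussian data, exact tests follow from regression when the sample size sufficiently exceeds the number of adjustment variables. Beyond that range, the available methods rely on structure. Liu (2013) and Ren et al. (2015) assume a sparse precision matrix with bounded spectrum, and Candès et al. (2018) assume a known conditional law. If the structure is absent, the error guarantee is lost. This paper determines how much power survives when no structure is imposed on the null.

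### 1.1 Between Pathway Interactions

Xia, Cai and Cai (2018) formulated the detection of interacting pathways as multiple testing of submatrices of a precision matrix. They proved asymptotic control of the false discovery rate (FDR) for groups of fixed size. Their conditions include a bounded spectrum and accuracy requirements on nodewise regressions, which hold at sparsity $o\{n^{1/2}/(\log p)^{3/2}\}$. Their breast cancer study has 295 subjects and 1624 genes, so such conditions are hard to check.

Genes are usually grouped to gain power and interpretability. We show that grouping also changes what can be established at all. When genes far outnumber subjects, an interaction between two genes cannot be detected without a structural assumption on the null, however strong it is. An interaction between two large pathways can be.

### 1.2 Testing Submatrices under the Unrestricted Null

We observe $n$ independent copies of $(X,Y,Z)\sim N_p(0,\Sigma)$, where $X,Y,Z$ have dimensions $a,b,d$ and $p=a+b+d$. With $\Omega=\Sigma^{-1}$, conditional independence of $X$ and $Y$ given $Z$ is the hypothesis
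$$H_0:\ \Omega_{xy}=0. \tag{1}$$
Call a possibly randomized test *valid* if its rejection probability is at most $\alpha\in(0,1)$ for **every** positive definite $\Sigma$ satisfying (1).

The closest earlier results are negative. Shah and Peters (2020) proved that conditional independence is untestable nonparametrically. Lundborg, Shah and Peters (2022) proved the same for Gaussian data with infinite-dimensional $Z$. Their proof bounds the power for scalar $X,Y$ and finite $d$ by hiding a confounder in a random direction of $Z$. Bradic, Fan and Zhu (2022) proved non-testability results for one coefficient of a dense regression. We know of no earlier valid and consistent test of (1) with $n=o(d)$.

Our main result is the exact power envelope of valid tests when $n\le d$. For alternatives with $\operatorname{rank}\Omega_{xy}\le h$, it equals the Neyman–Pearson power for distinguishing two normalized $n\times n$ Wishart matrices with $d$ and $d+h$ degrees of freedom. When $n\to\infty$ and $n=o(d)$, it is asymptotically
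$$\Phi\Big(\frac{nh}{2d}-z_\alpha\Big),\qquad z_\alpha=\Phi^{-1}(1-\alpha).$$
The reason is that a null distribution can conceal confounders in directions where $Z$ has very small variance. The data cannot locate these directions, but they can bound their number by a multiple of $d/n$. An interaction of higher rank cannot be explained away.

The tests attaining the envelope are tuned to a given alternative. We therefore also build a test that needs no such knowledge and prove a matching minimax lower bound. For that test, sparsity affects only the power.

### 1.3 Structure of the Paper

Section 2 constructs the test. Section 3 gives the power envelope and the properties of the test. Section 4 treats multiple testing, and Section 5 discusses what remains open. All proofs are in the Appendix.

## 2 Testing a Given Submatrix

### 2.1 Notation and Definitions

For a matrix $A$, let $s_j(A)$ be its singular values in decreasing order. Write $\|A\|$, $\|A\|_F$ and $\|A\|_q$ for its operator, Frobenius and Schatten-$q$ norms. Vector norms are written $|\cdot|_q$. Positive constants $c,C$ may change from line to line. Put $k=\max(a,b)$.

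Let $\Sigma_{uv\cdot z}=\Sigma_{uv}-\Sigma_{uz}\Sigma_{zz}^{-1}\Sigma_{zv}$. The partial canonical correlations $\rho_1\ge\rho_2\ge\cdots$ are the singular values of $\Sigma_{xx\cdot z}^{-1/2}\Sigma_{xy\cdot z}\Sigma_{yy\cdot z}^{-1/2}$. They are also the singular values of $\Omega_{xx}^{-1/2}\Omega_{xy}\Omega_{yy}^{-1/2}$. The *energy* and *effective rank* of an interaction are
$$\mathcal E=\sum_j\rho_j^2,\qquad h_{\rm e}=\mathcal E^2\Big/\sum_j\rho_j^4 .$$
They satisfy $\mathcal E\le h_{\rm e}\le\operatorname{rank}\Omega_{xy}$. If $\Sigma$ has spectrum in $[1/K,K]$, then $\mathcal E$ and $\|\Omega_{xy}\|_F^2$ agree within a factor $K^2$.

We use maps of the form
$$(X,Y,Z)\mapsto\big(A_x(X-B_xZ),\ A_y(Y-B_yZ),\ A_zZ\big), \tag{2}$$
where $A_x,A_y$ have full row rank and $A_z$ is invertible. They preserve $H_0$, and the invertible ones preserve every $\rho_j$.

If the mean is unknown, our tests can be applied to $n-1$ orthonormal contrasts of the observations. Our upper bounds on power remain true.

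### 2.2 Testing Procedure

Assume $n\le p$. From the first $\lfloor n/2\rfloor$ observations, compute by any method an invertible map (2), called the *pilot*. Its purpose is to standardize the three groups and to remove the regressions on $Z$. Given the pilot, let $\Gamma$ be the covariance matrix of a transformed new observation.

Put $N=\lceil\log(1/\alpha)\rceil$ and $n_0=\lfloor n/(8N)\rfloor$. Let $\kappa$ be a large absolute integer constant, fixed in Section A.4. If $n_0<\kappa$, the test accepts. Otherwise set
$$w_x=w_y=k,\qquad w_z=p,\qquad \Gamma^*=I_p,\qquad \mathcal P=\{xx,yy,zz,xz,yz\},$$
and measure the misfit of the pilot by
$$\eta=\frac{\kappa}{n_0}+\sum_{uv\in\mathcal P}\frac{\|\Gamma_{uv}-\Gamma^*_{uv}\|_F^2}{\sqrt{w_uw_v}}. \tag{3}$$
Define
$$F=\|\Gamma_{xy}\|_F^2,\quad Q=\|\Gamma_{xy}\|_4^4,\quad \Theta=Q+(k\eta)^2,\quad \Psi=\min\big\{p\eta,\sqrt{p\eta\,\Theta}\big\}.$$
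The test looks for a violation of the following inequality.

**Proposition 1.** *For every pilot and every positive definite $\Sigma$ satisfying $H_0$, we have $F\le18\Psi$.*

From the remaining transformed observations form $N$ disjoint batches, each with four folds of size $n_0$. Within a batch, let $S^{(1)},\dots,S^{(4)}$ be the uncentered sample covariance matrices of the folds. Compute
$$\hat\eta=\frac{\kappa}{n_0}+\sum_{uv\in\mathcal P}\frac{\operatorname{tr}\{(S^{(1)}_{uv}-\Gamma^*_{uv})(S^{(2)}_{vu}-\Gamma^*_{vu})\}}{\sqrt{w_uw_v}}, \tag{4}$$
$$\hat F=\operatorname{tr}\big(S^{(1)}_{xy}S^{(2)}_{yx}\big),\qquad \hat Q=\operatorname{tr}\big(S^{(1)}_{xy}S^{(2)}_{yx}S^{(3)}_{xy}S^{(4)}_{yx}\big),$$
and obtain $\hat\Theta,\hat\Psi$ by substitution. The batch votes for rejection if
$$\hat\eta>0,\qquad\hat\Theta>0,\qquad\hat F>110\,\hat\Psi.$$
The test $\phi_\alpha$ rejects $H_0$ if more than half of the batches do so.

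Unbiased trace statistics of this type come from Li and Chen (2012) and Kong and Valiant (2017). Here they are used to bound the confounding that a null distribution could contain.

## 3 Theory for Testing a Given Submatrix

### 3.1 The Power Envelope

Let $\pi_\alpha(\Sigma)$ be the supremum of the power at $\Sigma$ over all valid tests. For an $n\times n$ positive semidefinite matrix $S$, put
$$\Delta(S)=\operatorname{tr}S-\log\det S-n,$$
with $\Delta(S)=\infty$ if $S$ is singular. For $m\ge n$, let $W_m$ be a standard $n\times n$ Wishart matrix with $m$ degrees of freedom. Let $D_m=\Delta(W_m/m)$, and let $t_m(\alpha)$ be its lower $\alpha$-quantile. Define
$$\beta_{n,d,h}(\alpha)=\mathrm P\{D_{d+h}\le t_d(\alpha)\}.$$

**Theorem 1.** *For all $1\le n\le d$ and $1\le h\le\min(a,b)$,*
$$\sup_{\Sigma\succ0:\ \operatorname{rank}\Omega_{xy}\le h}\pi_\alpha(\Sigma)\;=\;\beta_{n,d,h}(\alpha)\;\le\;\alpha+\frac{nh}{2(d-n+1)}. \tag{5}$$

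In finite samples the supremum is approached as the correlations tend to one. Asymptotically, weak correlations suffice.

**Theorem 2.** *Fix $\alpha$, and let $n\to\infty$ with $\limsup n/d<1$. Let $\Sigma=\Sigma_n$ be any sequence of positive definite matrices with $h=\operatorname{rank}\Omega_{xy}\ge1$ and $\sqrt n\,\rho_h\to\infty$. Then*
$$\pi_\alpha(\Sigma)=\Phi\Big(\frac{h\sigma}{2}-z_\alpha\Big)+o(1),\qquad \sigma^2=-2\Big\{\frac nd+\log\Big(1-\frac nd\Big)\Big\}. \tag{6}$$
*In particular, $\pi_\alpha(\Sigma)\to1$ if and only if $nh/d\to\infty$, and $\pi_\alpha(\Sigma)\to\alpha$ if and only if $nh/d\to0$.*

**Remark 1.** The sizes of the correlations do not enter (6). For illustration, take $n=295$, $p=1624$ and $\alpha=0.05$. For two single genes, (5) shows that no valid test has power above $0.17$, and the approximation (6) gives $0.06$. For two groups of 50 genes, (6) gives about $0.8$ at $h=24$.

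**Remark 2.** The scale $d/n$ is also the squared Frobenius distance at which a covariance matrix can be distinguished from the identity (Cai and Ma, 2013). Variances of the form $\sigma^2$ arise in sphericity testing (Onatski, Moreira and Hallin, 2013; Jiang and Yang, 2013).

### 3.2 Size, Power and Optimality of the Proposed Test

Call a pilot *$(\varepsilon,K)$-accurate* if $\Gamma$ has spectrum in $[1/K,K]$ and
$$\|\Gamma_{zz}-I\|_F^2\le p\varepsilon,\qquad \max\big\{\|\Gamma_{xx}-I\|_F^2,\ \|\Gamma_{yy}-I\|_F^2,\ \|\Gamma_{xz}\|_F^2,\ \|\Gamma_{yz}\|_F^2\big\}\le k\varepsilon .$$
Define the rate
$$\mathcal R(m)=\min\Big\{\frac pm,\ \frac{k\sqrt p}{m^{3/2}}\Big\}.$$

**Theorem 3.** *Let $n\le p$.*

*(i) For every pilot, $\phi_\alpha$ is valid.*

*(ii) Let $n\ge8\kappa N$ and $n_*=(\varepsilon+N/n)^{-1}$. There is a constant $C_K$, depending only on $K$, such that conditionally on an $(\varepsilon,K)$-accurate pilot, $\phi_\alpha$ has power at least $1-\alpha$ whenever*
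$$h_{\rm e}\ge C_K\,p/n_*\quad\text{and}\quad\mathcal E\ge C_K\,\mathcal R(n_*). \tag{7}$$
*In particular, $\mathcal E\ge C_Kp/n_*$ suffices.*

Accurate pilots exist under much weaker sparsity than entrywise asymptotic normality requires.

**Proposition 2.** *Fix $K$, and let $p\ge n\to\infty$ with $s\log p=o(n)$. Suppose $\Sigma$ has spectrum in $[1/K,K]$ and either*

*(a) $\Omega$ has at most $s$ nonzero entries per row, or*

*(b) the precision matrices of $(X,Z)$ and $(Y,Z)$ have at most $s$ nonzero entries per row.*

*In each case there is a polynomial-time pilot, which uses $K$ but not $s$, that is $(Cs\log p/n,K')$-accurate with probability tending to one uniformly. The constants $C,K'$ depend only on $K$.*

Theorem 1 shows that a rank condition is needed in (7). The energy condition is needed too, even when the effective rank is of the largest possible order. For $a=b=k$, consider
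$$\Sigma_R=\begin{pmatrix}I&R&0\\R^\top&I&0\\0&0&I\end{pmatrix},\qquad\|R\|\le\tfrac12 .$$

**Theorem 4.** *Let $0<\gamma<1$, $a=b=k$, $d/n\le k\le d$ and $n\le\gamma d/2$. There is a constant $c_\gamma>0$ such that every valid test has power at most $\alpha+\gamma$ at some $\Sigma_R$ with $h_{\rm e}\ge k/4$ and $\mathcal E\ge c_\gamma\mathcal R(n)$.*

**Remark 3.** The identity pilot is $(0,2)$-accurate at every $\Sigma_R$. Fix $\alpha<1/2$, let $n$ and $d/n$ be large, and suppose $k\le d$. For a suitable $C$ and any $h_0$ with $Cp/n\le h_0\le k/4$, Theorems 3 and 4 show that the minimax detectable energy over $\{\Sigma_R:h_{\rm e}\ge h_0\}$ is of order $\mathcal R(n)$. For unconditional independence the order is $k/n$ (Li and Chen, 2012; Ramdas et al., 2016). Allowing every null therefore costs a factor $\min\{p/k,\sqrt{p/n}\}$.

### 3.3 Power without Sparsity

When the energy is proportional to the dimension, sparsity is not needed for power either.

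**Theorem 5.** *Fix $K>1$, $\epsilon>0$ and $\alpha$. There is $\gamma=\gamma(K,\epsilon)<1$ with the following property. As $p\to\infty$ with $n\ge p^\gamma$, there are valid polynomial-time tests whose power tends to one uniformly over all $\Sigma$ with spectrum in $[1/K,K]$ and $\mathcal E\ge\epsilon p$.*

## 4 Multiple Testing of Submatrices

### 4.1 Procedure

Let $\mathcal J_1,\dots,\mathcal J_M$ be disjoint groups of arbitrary sizes. For each pair of groups, take $Z$ to be all remaining variables. Apply $\phi_{\alpha/p^3}$ with the pilot of Proposition 2(a), treating $K$ as a tuning constant. Let $\mathcal D$ be the set of rejected pairs. The false discovery proportion (FDP) is the number of true nulls in $\mathcal D$ divided by $|\mathcal D|\vee1$, and $\mathrm{FDR}=\mathrm E(\mathrm{FDP})$.

### 4.2 Theoretical Properties

**Theorem 6.** *Let $n\le p$.*

*(i) For every $\Sigma\succ0$, the procedure satisfies $\mathrm{FDR}\le\mathrm P(\mathrm{FDP}>0)\le\alpha$.*

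*(ii) Fix $\alpha$ and assume the conditions of Proposition 2(a). With probability tending to one, $\mathcal D$ contains every pair that satisfies (7) with $n_*=n/(s\log p)$ and a suitable $C_K$. In particular, for a suitable $C_K'$, it contains every pair with*
$$\|\Omega_{\mathcal J_i\times\mathcal J_j}\|_F^2\ge C_K'\,ps\log p/n .$$

*(iii) Consider any procedure with $\mathrm{FDR}\le\alpha$ for every $\Sigma\succ0$. Suppose that exactly one pair interacts, that its submatrix has rank $h$, and that $d\ge n$ variables lie outside the pair. Then*
$$\mathrm P(\mathcal D\ne\emptyset)\le2\alpha+\frac{nh}{2(d-n+1)}.$$

**Remark 4.** Where its assumptions hold, the procedure of Xia, Cai and Cai (2018) detects much weaker interactions than ours. Part (iii) shows that for groups of fixed size and $p/n\to\infty$, no procedure can consistently detect an isolated interaction without restricting $\Sigma$, provided $\alpha<1/2$.

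## 5 Discussion

For sparse, well-conditioned alternatives, Theorem 6 detects energy of order $ps\log p/n$. When $k\le d$ and $n=o(d)$, Theorem 1 shows that energy $cp/n$ can be undetectable already for $s=2$, provided the groups are large enough to carry it. We have not determined whether the factor $s\log p$ between these bounds is necessary.

The constants in $\phi_\alpha$ come from Chebyshev's inequality and are conservative. The test establishes rates, and we make no claim about its numerical performance at moderate sample sizes. Attaining the constant in (6) with an estimated pilot is a natural next problem.

## Appendix: Proofs

### A.1 Proof of Theorem 1

The measure $\mu(dS)=(\det S)^{-(n+1)/2}dS$ on positive definite matrices is invariant under $S\mapsto ASA^\top$ for invertible $A$. With respect to $\mu$, the matrix $W_m/m$ has density
$$f_m(S)\propto\exp\{-m\Delta(S)/2\}. \tag{8}$$
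This defines a distribution for every real $m>n-1$.

The next lemma is the unbiasedness argument of Sugiura and Nagao (1968), with sample size and dimension exchanged. Srivastava (2006) proposed this exchange for testing a specified covariance matrix, and arXiv:2612.47163 gives it a finite-sample justification. We include a proof for completeness.

**Lemma 1.** *Let $\mathbf U$ have $n$ independent $N(0,\Gamma)$ rows, where $\operatorname{rank}\Gamma\le m$ and $m\ge n$. Then $\mathrm P\{\Delta(\mathbf U\mathbf U^\top)\le t\}\le\mathrm P(D_m\le t)$ for all $t$.*

*Proof.* In distribution, $\mathbf U\mathbf U^\top=G\Lambda G^\top$, where $G$ is a standard Gaussian $n\times m$ matrix and $\Lambda\succeq0$. Write $G=W_m^{1/2}H$, where $H$ has orthonormal rows and is independent of $W_m$. With $A=mH\Lambda H^\top$, the matrix $G\Lambda G^\top$ has the same eigenvalues as $A^{1/2}(W_m/m)A^{1/2}$.

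Condition on $A$. If $A$ is singular, the event is empty. Otherwise it says that $W_m/m$ lies in $A^{-1/2}\{\Delta\le t\}A^{-1/2}$. This set has the same finite $\mu$-measure as $\{\Delta\le t\}$. By (8), $\{\Delta\le t\}$ is an upper level set of $f_m$, so it has the largest probability among sets of that measure. ∎

**Upper bound.** Let $\operatorname{rank}\Omega_{xy}\le h$. In canonical coordinates, the $j$th pair of residuals of $X$ and $Y$ given $Z$ can be written as
$$\sqrt{\rho_j}\,\zeta_j+\sqrt{1-\rho_j}\,\xi_j,\qquad\sqrt{\rho_j}\,\zeta_j+\sqrt{1-\rho_j}\,\xi_j',$$
with independent standard normal variables. Hence, for fixed matrices $T_x,T_y$,
$$Z=\Sigma_{zz}^{1/2}Z_0,\qquad X=T_xU+e_x,\qquad Y=T_yU+e_y. \tag{9}$$
Here $U=(Z_0,\zeta_1,\dots,\zeta_h)\sim N(0,I_{d+h})$, and $U,e_x,e_y$ are independent nonsingular Gaussian vectors.

Now keep (9), but let $U\sim N(0,\frac{d+h}dP)$, where $P$ projects onto a uniformly random $d$-dimensional subspace of $\mathbb R^{d+h}$. The same $P$ is used for all observations. For almost every $P$, the vector $Z_0$ is nonsingular and $U$ is a linear function of $Z_0$. Given $P$, the law of $(X,Y,Z)$ is therefore a nonsingular Gaussian law satisfying $H_0$.

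Let $\mathbf U$ collect the $n$ copies of $U$, and put $S=\mathbf U\mathbf U^\top/(d+h)$. Then $S$ has density $f_{d+h}$ under $\Sigma$ and density $f_d$ under the null mixture. In both cases the law of $\mathbf U$ is invariant under right multiplication by orthogonal matrices. So the conditional law of the data given $S$ is the same in both cases.

A valid test thus induces a level-$\alpha$ test of $f_d$ against $f_{d+h}$ with the same power. By (8), the likelihood ratio is decreasing in $\Delta$. The Neyman–Pearson lemma gives $\pi_\alpha(\Sigma)\le\beta_{n,d,h}(\alpha)$.

**The explicit bound.** Let $\psi'$ be the trigamma function, which satisfies $\psi'(x)\le x^{-1}+x^{-2}$. Differentiating the log normalizing constant of (8) twice gives
$$\operatorname{Var}D_m=\sum_{i=0}^{n-1}\Big\{\psi'\Big(\frac{m-i}2\Big)-\frac2m\Big\}\le\sum_{i=0}^{n-1}\frac{2i+4}{(m-i)^2}\le\frac{4n^2}{(m-n+1)^2}.$$
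Also $\partial_mf_m=-\frac12(\Delta-\mathrm ED_m)f_m$. The total variation distance between $f_d$ and $f_{d+h}$ is therefore at most
$$\frac14\int_d^{d+h}(\operatorname{Var}D_m)^{1/2}\,dm\le\frac{nh}{2(d-n+1)}.$$

**Attainment.** Keep only the first $h$ coordinates of $X$ and of $Y$. Write $\mathbf X,\mathbf Y,\mathbf Z$ for the data matrices, and fix $0<t'<t''<t_d(\alpha)$. Reject when
$$\|\mathbf X-\mathbf Y\|_F\le\epsilon\quad\text{and}\quad\Delta\Big(\frac{\mathbf X\mathbf X^\top+\mathbf Z\mathbf Z^\top}{d+h}\Big)\le t'.$$
The second condition defines a compact set of matrices $(\mathbf X,\mathbf Z)$. Hence there is $\delta>0$ such that the statistic is below $t''$ within Frobenius distance $\delta$ of that set.

Under a null, $\mathbf X=\mathbf Z B^\top+\mathbf e$, where $\mathbf e$ is independent of $(\mathbf Y,\mathbf Z)$ and has $N(0,\Sigma_{xx\cdot z})$ rows. There are two cases.

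- If $\|\Sigma_{xx\cdot z}\|\ge\epsilon$, project one row on a leading eigenvector. The bound on the normal density shows that the first condition has probability at most $\sqrt\epsilon$.
- If $\|\Sigma_{xx\cdot z}\|<\epsilon$, then $\mathrm P(\|\mathbf e\|_F\ge\delta)\le nh\epsilon/\delta^2$. The rows of $(\mathbf ZB^\top,\mathbf Z)$ have covariance of rank $d$. By Lemma 1, the rejection probability is at most $\mathrm P(D_d\le t'')+nh\epsilon/\delta^2$.

So the test is valid for small $\epsilon$. Take $(X,Z)$ standard normal and $Y=X+\epsilon'\xi$, with $\xi$ and all discarded coordinates independent standard normal. This alternative has rank $h$. As $\epsilon'\to0$, the power tends to $\mathrm P(D_{d+h}\le t')$. Letting $t'\uparrow t_d(\alpha)$ completes the proof. ∎

### A.2 Three Lemmas and the Proof of Proposition 1

**Lemma 2.** *Let $\Gamma\succ0$ satisfy $H_0$, and suppose $\Gamma_{zz}$ has at most $r$ eigenvalues below $\delta$. Then $\Gamma_{xy}=L+J$, where $\operatorname{rank}L\le r$ and $\|J\|_1\le\|\Gamma_{xz}\|_F\|\Gamma_{yz}\|_F/\delta$.*

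*Proof.* Under $H_0$, $\Gamma_{xy}=\Gamma_{xz}\Gamma_{zz}^{-1}\Gamma_{zy}$. Split $\Gamma_{zz}^{-1}$ according to whether the eigenvalues of $\Gamma_{zz}$ are below $\delta$. The first part has rank at most $r$. The second has norm at most $1/\delta$, and Hölder's inequality applies. ∎

**Lemma 3.** *Let $S^{(1)},\dots,S^{(q)}$ be independent sample covariance matrices, each from $n_0$ observations of $N(0,\Gamma)$. Let $u_1,\dots,u_q,u_{q+1}=u_1$ be sets of coordinates, and put*
$$E_j=(S^{(j)}-\Gamma)_{u_ju_{j+1}},\qquad\nu_{uv}=2\|\Gamma_{uu}\|_F\|\Gamma_{vv}\|_F/n_0 .$$
*For fixed conformable matrices $A_j$, the statistic $\operatorname{tr}\prod_j(A_j+E_j)$ has mean $\operatorname{tr}\prod_jA_j$ and variance at most*
$$\prod_j\big(\|A_j\|^2+\nu_{u_ju_{j+1}}\big)-\prod_j\|A_j\|^2 .$$

*Proof.* Expand the product. Terms with different sets of factors $E_j$ are orthogonal. For $V\sim N(0,\Gamma)$ and any fixed $A$, the variance formula for Gaussian quadratic forms gives
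$$\operatorname{Var}(V_u^\top AV_v)\le2\|\Gamma_{uu}^{1/2}A\Gamma_{vv}^{1/2}\|_F^2.$$
So the second moment of a term does not decrease if its factors $E_j$ are replaced, one at a time, by
$$(2/n_0)^{1/2}\,\Gamma_{u_ju_j}^{1/2}G_j\Gamma_{u_{j+1}u_{j+1}}^{1/2},$$
where the $G_j$ are independent standard Gaussian matrices.

Expanding in entries shows that $\mathrm E\{\operatorname{tr}(G_1H_1\cdots G_iH_i)\}^2=\prod_l\|H_l\|_F^2$ for fixed $H_l$. In our terms each $H_l$ has the form $\Gamma_{uu}^{1/2}A\Gamma_{vv}^{1/2}$, where $A$ is a possibly empty product of consecutive $A_j$. Hölder's inequality gives $\|H_l\|_F^2\le\|A\|^2\|\Gamma_{uu}\|_F\|\Gamma_{vv}\|_F$. Summing over the nonempty sets of factors proves the bound. ∎

**Lemma 4.** *Define $\eta,\hat\eta$ by (3) and (4), allowing any $1\le\kappa\le n_0$, any weights $w_u\ge\dim u$, any symmetric $\Gamma^*$ with identity diagonal blocks, and any set $\mathcal P$ of unordered pairs containing $xx,yy,zz$. For every $\Gamma$ and all blocks $u,v$,*
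$$\nu_{uv}\le8\sqrt{w_uw_v}\,\eta/\kappa,\qquad\mathrm P(|\hat\eta-\eta|>\eta/2)\le C/\kappa,$$
*where $C$ is absolute.*

*Proof.* We have $\|\Gamma_{uu}\|_F\le\sqrt{w_u}(1+\sqrt\eta)$ and $(1+\eta)/n_0\le2\eta/\kappa$. These give the first bound. By Lemma 3, each of the at most six summands in (4) is unbiased, with variance at most
$$\frac{2\nu_{uv}\|\Gamma_{uv}-\Gamma^*_{uv}\|_F^2+\nu_{uv}^2}{w_uw_v}\le\frac{80\eta^2}{\kappa}.$$
Chebyshev's inequality gives the second bound. ∎

**Proof of Proposition 1.** Since $n\le p$, we have $p\eta\ge1$. Since $\|\Gamma_{zz}-I\|_F^2\le p\eta$, at most $r=\lceil4p\eta\rceil\le5p\eta$ eigenvalues of $\Gamma_{zz}$ lie below $1/2$. Lemma 2 gives
$$\|J\|_1\le\|\Gamma_{xz}\|_F^2+\|\Gamma_{yz}\|_F^2\le\sqrt{kp}\,\eta.$$
Write $s_j=s_j(\Gamma_{xy})$. Then $s_{r+j}\le s_j(J)$, so
$$\sum_{j>2r}s_j^2\le\sum_{j>r}s_j(J)^2\le\|J\|_1^2/r\le k\eta/4 .$$

We bound the remaining sum in two ways. By the Cauchy–Schwarz inequality, $\sum_{j\le2r}s_j^2\le\sqrt{10p\eta Q}$. Alternatively, with singular vectors $u_j,v_j$, we have $s_j^2\le(u_j^\top\Gamma_{xx}u_j)(v_j^\top\Gamma_{yy}v_j)$. Therefore
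$$\sum_{j\le2r}s_j^2\le\big(\sqrt{2r}+\sqrt{k\eta}\big)^2\le(\sqrt{10}+1)^2p\eta .$$
Thus the sum is at most $(\sqrt{10}+1)^2\Psi$. Since $k\eta\le\Psi$, we get $F\le18\Psi$. ∎

### A.3 Proof of Theorem 2

We use the central limit theorem for Mauchly's statistic $V_m=\det W_m/(\operatorname{tr}W_m/n)^n$. It is Theorem 1 of Jiang and Yang (2013), extended to $n/m\to0$ by Jiang and Qi (2015). If $n\to\infty$ and $m>n$, then $(-\log V_m-\mu_m)/\sigma_m\Rightarrow N(0,1)$, where
$$\mu_m=n+(m-n-\tfrac12)\log(1-n/m),\qquad\sigma_m^2=-2\{n/m+\log(1-n/m)\}.$$

Put $g(x)=x-1-\log x$. Then $D_m+\log V_m=n\,g\{\operatorname{tr}W_m/(nm)\}=O_P(1/m)$, and $\sigma_m\ge n/m$. So $D_m$ obeys the same limit theorem as $-\log V_m$. When $n/m$ is bounded away from one, $\sigma_m$ is of order $n/m$, $\mu_m=O(n^2/m)$, and $\partial_m\mu_m=-\sigma_m^2/2+O(n/m^2)$. Consequently, if $m$ and $m'$ are within $O(d/n)$ of $d$,
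$$\mathrm P\{D_{m'}\le t_m(\alpha)+o(\sigma)\}=\Phi\{(m'-m)\sigma/2-z_\alpha\}+o(1). \tag{10}$$

Pass to a subsequence along which $h\sigma\to\tau\in[0,\infty]$. For finite $\tau$, Theorem 1 and (10) give the upper bound in (6). For $\tau=0$, the constant test attains it. The case $\tau=\infty$ follows from the finite case by keeping only the leading $\lceil T/\sigma\rceil$ canonical pairs and then letting $T\to\infty$.

It remains to construct a test when $0<\tau<\infty$, so that $h$ is of order $d/n$. Constants below may depend on $\tau$ and $\limsup n/d$, but not on the null distribution.

**Step 1: the test.** Apply a fixed map (2), chosen according to $\Sigma$, after which $X,Y\in\mathbb R^h$. Choose it so that the covariance $\Gamma^*$ under $\Sigma$ has identity diagonal blocks and
$$\Gamma^*_{xy}=\operatorname{diag}(\rho_1,\dots,\rho_h),\qquad\Gamma^*_{xz}=\Gamma^*_{yz}=0.$$
Form $\hat\eta$ with this $\Gamma^*$, all six pairs, weights $(h,h,d)$, $n_0=\lfloor n/2\rfloor$ and $\kappa=(\sqrt n\rho_h)^{1/4}$. Then $\kappa\to\infty$ and $\kappa\le n^{1/8}$.

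Fix $\alpha'<\alpha$. Put $h'=\lceil h(1-1/\kappa)\rceil$, $t=t_{d-h'}(\alpha')$ and $S=\mathbf Z\mathbf Z^\top/d$. Reject when
$$\hat\eta\le2\kappa/n_0\quad\text{and}\quad\Delta(S)\le t.$$
Under $\Sigma$ we have $\eta=\kappa/n_0$ and $\Delta(S)\sim D_d$. By Lemma 4 and (10), the power tends to $\Phi(\tau/2-z_{\alpha'})$.

**Step 2: a null that fits has many small eigenvalues.** Let $\Gamma$ be a transformed null covariance. If $\eta>4\kappa/n_0$, Lemma 4 bounds the rejection probability by $C/\kappa$. Assume from now on that $\eta\le4\kappa/n_0$.

Let $r$ be the number of eigenvalues of $\Gamma_{zz}$ below $1/\kappa$. By Lemma 2,
$$(h-r)\rho_h\le\|J\|_1+\sqrt h\,\|\Gamma_{xy}-\Gamma^*_{xy}\|_F\le\frac{C\kappa^2\sqrt{hd}}n+\frac{C\sqrt\kappa\,h}{\sqrt n}\le\frac{C\kappa^2h}{\sqrt n}.$$
Since $\rho_h=\kappa^4/\sqrt n$, we have $r\ge h'$ for large $n$.

**Step 3: removing these eigenvalues.** Write $S=S_0+S_1$, where
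$$S_1=d^{-1}\sum_{i\le h'}\lambda_i\xi_i\xi_i^\top$$
comes from the $h'$ smallest eigenvalues $\lambda_i<1/\kappa$ of $\Gamma_{zz}$. The $\xi_i$ are independent $N(0,I_n)$ vectors, independent of $S_0$. Put
$$\theta=d^{-1}\sum_{i\le h'}\lambda_i\le\frac C{\kappa n},\qquad S'=\frac{S_0}{1-\theta},\qquad\bar S=S_0+\theta I=(1-\theta)S'+\theta I.$$

Only $O(\kappa d/n)=o(d)$ eigenvalues of $\Gamma_{zz}$ are below $1/2$. Hence $S_0\succeq W_{d'}/(2d)$ for a Wishart matrix with $d'=d-o(d)$. Davidson and Szarek (2001) show that
$$\mathrm P\{\lambda_{\min}(W_{d'})^{1/2}\le\sqrt{d'}-\sqrt n-x\}\le e^{-x^2/2}.$$
So $S_0\succeq cI$ with probability tending to one. We work on this event.

For $x\ge c$, both $(x-1)^2/x$ and $(1-1/x)^2$ are at most $Cg(x)$. Convexity of $g$ gives $g\{(1-\theta)x+\theta\}\ge g(x)-\theta(x-1)^2/x$. Hence
$$\Delta(\bar S)\ge(1-C\theta)\Delta(S').$$
Convexity of $\Delta$ gives
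$$\Delta(S)\ge\Delta(\bar S)+\operatorname{tr}\{(I-\bar S^{-1})(S_1-\theta I)\}.$$
Given $S_0$, the last term has mean zero and variance
$$2d^{-2}\sum_{i\le h'}\lambda_i^2\,\|I-\bar S^{-1}\|_F^2\le Ch\Delta(\bar S)/(\kappa d)^2 .$$
With probability at least $1-C/\kappa^2$, its absolute value is therefore at most
$$\sqrt{h\Delta(\bar S)}/d\le\Delta(\bar S)/(\kappa n)+\kappa nh/d^2.$$
Combining these bounds, with probability $1-o(1)$,
$$\Delta(S)\ge\{1-C/(\kappa n)\}\Delta(S')-C\kappa/d .$$

Recall that $t=O(n^2/d)$ and that $\sigma$ is of order $n/d$. On the event just described, $\Delta(S)\le t$ therefore implies $\Delta(S')\le t+o(\sigma)$. Lemma 1 applies to $S'$ with $m=d-h'$. By (10), the rejection probability is at most $\alpha'+o(1)$, uniformly over the null. So the test is valid for large $n$. Letting $\alpha'\uparrow\alpha$ proves (6). ∎

### A.4 Proof of Theorem 3

Condition on the pilot and consider one batch. By Lemma 4, $\nu=\nu_{xy}\le8k\eta/\kappa$. Since $\|\Gamma_{xy}\|^2\le\sqrt Q\le F$, Lemma 3 gives
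$$\operatorname{Var}\hat F\le2\nu F+\nu^2\le\frac{C(F+k\eta)^2}\kappa,\qquad\operatorname{Var}\hat Q\le(\sqrt Q+\nu)^4-Q^2\le\frac{C\Theta^2}\kappa .$$
By Chebyshev's inequality and Lemma 4, we can fix an absolute $\kappa$ such that, with probability at least $1-1/(4e^2)$,
$$|\hat\eta-\eta|\le\eta/2,\qquad|\hat F-F|\le(F+k\eta)/2,\qquad|\hat Q-Q|\le\Theta/8 .$$
Call such a batch good. The probability that at least half of the batches are not good is at most $2^N(4e^2)^{-N/2}=e^{-N}\le\alpha$. In a good batch, $\Theta/8\le\hat\Theta\le3\Theta$ and $\Psi/4\le\hat\Psi\le3\Psi$. Recall also that $k\eta\le\Psi$.

(i) Under $H_0$, Proposition 1 shows that a good batch has $\hat F\le27.5\Psi\le110\hat\Psi$. It does not vote for rejection.

(ii) If $F\ge662\Psi$, a good batch has $\hat F\ge330.5\Psi>110\hat\Psi$ and votes for rejection. It suffices to derive $F\ge662\Psi$ from (7).

Write $\Gamma_{xy}=\Gamma_{xy\cdot z}+J$ with $J=\Gamma_{xz}\Gamma_{zz}^{-1}\Gamma_{zy}$. Schur complements of $\Gamma$ have spectrum in $[1/K,K]$, so $\rho_j/K\le s_j(\Gamma_{xy\cdot z})\le K\rho_j$. Also $\|J\|\le K$ and $\|J\|_1\le Kk\varepsilon$, so $\|J\|_4^2\le\|J\|_F^2\le K^2k\varepsilon$. Hence
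$$F\ge\frac{\mathcal E}{2K^2}-K^2k\varepsilon,\qquad\sqrt Q\le\frac{2K^2\mathcal E}{\sqrt{h_{\rm e}}}+2K^2k\varepsilon .$$
We have $\eta\le C/n_*$, and $n_*\le p$ gives $k\varepsilon\le k/n_*\le\mathcal R(n_*)$. It follows that
$$\Psi\le CK^2\Big\{\mathcal R(n_*)+\mathcal E\sqrt{p/(n_*h_{\rm e})}\Big\}.$$
Thus (7) implies $F\ge662\Psi$ when $C_K$ is large enough. The last assertion follows from $h_{\rm e}\ge\mathcal E$. ∎

### A.5 Proof of Proposition 2

Constants in this proof depend on $K$. Consider case (a), and let $\hat\Sigma$ be the sample covariance of the pilot sample. Following Cai, Liu and Luo (2011), let the $i$th row of $\hat\Omega$ minimize $|\theta|_1$ subject to
$$|\hat\Sigma\theta-e_i|_\infty\le\lambda=C\sqrt{\log p/n},$$
and set it to zero if the program is infeasible. By Bernstein's inequality, all rows of $\Omega$ are feasible with probability tending to one. Each row error $\delta$ then satisfies $|\delta|_1\le2\sqrt s|\delta|_2$ and $\delta^\top\hat\Sigma\delta\le2\lambda|\delta|_1$.

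By Theorem 1 of Raskutti, Wainwright and Yu (2010), with probability at least $1-Ce^{-cn}$,
$$|\hat\Sigma^{1/2}v|_2\ge\tfrac14|\Sigma^{1/2}v|_2-C\sqrt{\log p/n}\,|v|_1\quad\text{for all }v.$$
Since $s\log p=o(n)$, every row has $|\delta|_2^2\le C\varepsilon_0$, where $\varepsilon_0=s\log p/n$.

Let $w$ denote the coordinates of $(X,Y)$. Put
$$\Xi=\Omega_{ww}^{-1}=\Sigma_{ww\cdot z},\qquad B=-\Xi\,\Omega_{wz}=\Sigma_{wz}\Sigma_{zz}^{-1}.$$
Let $\Pi$ be the Frobenius projection onto symmetric matrices with spectrum in $[1/K,K]$. Set $\hat\Xi=\Pi(\hat\Omega_{ww})^{-1}$ and $\tilde\Sigma=\Pi(\hat\Omega)^{-1}$. Let $\hat B$ be the Frobenius projection of $-\hat\Xi\hat\Omega_{wz}$ onto $\{A:\|A\|\le K^2\}$, a set that contains $B$. Projections onto convex sets are contractions, and inversion is Lipschitz on the range of $\Pi$. Therefore
$$\|\hat\Xi-\Xi\|_F^2+\|\hat B-B\|_F^2\le Ck\varepsilon_0,\qquad\|\tilde\Sigma-\Sigma\|_F^2\le Cp\varepsilon_0 .$$

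In (2), use the two row blocks of $\hat B$, together with $A_x=\hat\Xi_{xx}^{-1/2}$, $A_y=\hat\Xi_{yy}^{-1/2}$ and $A_z=\tilde\Sigma_{zz}^{-1/2}$. This map and its inverse have bounded norm, which gives the spectral bound on $\Gamma$. With $H=B_x-\hat B_x$,
$$\Gamma_{xz}=A_xH\Sigma_{zz}A_z,\qquad\Gamma_{xx}-I=A_x(\Xi_{xx}-\hat\Xi_{xx}+H\Sigma_{zz}H^\top)A_x.$$
The same identities hold for $y$, and $\Gamma_{zz}-I=A_z(\Sigma_{zz}-\tilde\Sigma_{zz})A_z$. Since $\|H\|\le2K^2$, the Frobenius bounds follow.

In case (b), apply the construction separately to $(X,Z)$ with $w=x$ and to $(Y,Z)$ with $w=y$. Take $A_z$ from the first. The same identities apply. ∎

### A.6 Proof of Theorem 4

We start from an interaction whose rank is too small to be detected. We then raise the rank by repeatedly splitting one canonical correlation into two with the same total energy.

**Lemma 5.** *Let $m\ge2$. For $i=1,2$, let $\varpi_i$ be the law of $R=\sqrt{t/i}\,UV^\top$, where $U,V$ are independent uniform $m\times i$ matrices with orthonormal columns. Let $P_i$ be the $\varpi_i$-mixture of the laws of $n$ independent observations from*
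$$N\Big(0,\begin{pmatrix}I&R\\R^\top&I\end{pmatrix}\Big).$$
*If $t$ and $x=nt/m$ are below an absolute constant, then $\mathrm{TV}(P_1,P_2)\le Cx^2$.*

*Proof.* Let $L_R$ be the likelihood ratio with respect to $R=0$. Gaussian integration gives
$$\mathrm E_0(L_RL_{R'})=\det(I-RR'^\top)^{-n}=\sum_{j\ge0}H_j(R,R'),$$
where $H_j$ is a polynomial that is homogeneous of degree $j$ in each argument. The series converges uniformly because $\|RR'^\top\|\le t<1$. With $\varpi=\varpi_1-\varpi_2$, the Cauchy–Schwarz inequality gives
$$4\,\mathrm{TV}(P_1,P_2)^2\le\sum_j\iint H_j\,d\varpi\,d\varpi .$$
Both priors are symmetric under $R\mapsto-R$. Under both, the entries of $R$ are uncorrelated with variance $t/m^2$. So only even $j\ge4$ contribute.

The matrix $RR'^\top$ has at most two nonzero eigenvalues. Each has modulus at most $\ell=t\|U^\top U'\|_F\|V^\top V'\|_F$, so $|H_j|\le\binom{2n+j-1}{j}\ell^j$.

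Each of the at most four entries of $U^\top U'$ is distributed as a coordinate of a uniform unit vector in $\mathbb R^m$. For even $j$, its $j$th moment is
$$\prod_{0\le l<j/2}\frac{2l+1}{m+2l}\le\min(1,j/m)^{j/2}.$$
By Minkowski's inequality, $\mathrm E\ell^j\le\{4t\min(1,j/m)\}^j$. Thus, for each of the four pairs of priors,
$$(\mathrm E|H_j|)^{1/j}\le4et\Big(\frac{2n}j+1\Big)\min\Big(1,\frac jm\Big)\le4e\min\{2x+t,\ (2+j)x\}.$$
When $4e(2x+t)\le1/2$, the sum above is at most $4\sum_{j\ge4}\{4e(2+j)x\}^42^{4-j}\le Cx^4$. ∎

To prove the theorem, put $r=\lfloor\gamma d/(2n)\rfloor$. Then $1\le r\le k/2$ and $r\ge\gamma d/(4n)$. Let
$$\theta=c_0\min\{1,\ k/(n\sqrt r)\},$$
where $c_0\le1/4$ is small and depends only on $\gamma$. All priors below give $R$ fixed singular values and independent Haar singular vectors.

The initial prior has $r$ singular values equal to $\sqrt\theta$ and the rest zero. By (5), any valid test has power at most $\alpha+nr/d\le\alpha+\gamma/2$ on its support.

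In round $i=0,1,\dots$, replace the $2^ir$ singular values $\sqrt{\theta2^{-i}}$, one at a time, by two values $\sqrt{\theta2^{-i-1}}$. Perform as many complete rounds as keep the rank at most $k/2$.

For one replacement, condition on the singular vectors of the unchanged nonzero values. The coordinates of the data along these vectors, together with $Z$, have the same law before and after the replacement. They are independent of the coordinates in the two orthogonal complements. The complements have dimension $m\ge k/2$, and Lemma 5 applies there. By convexity of total variation, the distance between the initial and final mixtures is at most
$$\sum_{i\ge0}2^ir\cdot C(n\theta2^{-i}/k)^2\le2Cc_0^2\le\gamma/2 .$$

Hence the test has power at most $\alpha+\gamma$ at some point in the support of the final prior. That point has more than $k/4$ nonzero singular values, all equal. Since $p\le3d$, its energy is
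$$r\theta=c_0\min\{r,\ k\sqrt r/n\}\ge c_\gamma\mathcal R(n).\qquad∎$$

### A.7 Proof of Theorem 5

Rescale the data so that the alternatives have spectrum in $[K^{-2},1]$. Put $\delta=\epsilon/(25K^4)$. Choose $j\ge1$ with $(1-K^{-2})^{4j}\le\delta^2$, and set $q=4j$ and $\gamma=1-1/q$. With $f(x)=\sum_{i=0}^{j-1}(1-x)^i$, define
$$H=\Sigma_{xy}-\Sigma_{xz}f(\Sigma_{zz})\Sigma_{zy},\qquad T_1=\operatorname{tr}\Sigma^q,\quad T_2=\operatorname{tr}(I-\Sigma_{zz})^q,\quad T_3=\|H\|_F^2 .$$
For every $\Sigma\succ0$,
$$H-\Sigma_{xy\cdot z}=\Sigma_{xz}\Sigma_{zz}^{-1/2}(I-\Sigma_{zz})^j\Sigma_{zz}^{-1/2}\Sigma_{zy}.$$
We have $\Sigma_{uz}\Sigma_{zz}^{-1}\Sigma_{zu}\preceq\Sigma_{uu}$ for $u=x,y$. Hölder's inequality with exponents $8,4,8$ then gives
$$\|H-\Sigma_{xy\cdot z}\|_F^4\le T_2\operatorname{tr}\Sigma^4\le T_2\,p\,(T_1/p)^{4/q}. \tag{11}$$

Each alternative has $T_1\le p$, $T_2\le\delta^2p$ and $\|\Sigma_{xy\cdot z}\|_F^2\ge25\delta p$. By (11), it has $T_3\ge16\delta p$. By (11) again, each null has $T_1>3p$, or $T_2>3\delta^2p$, or $T_3\le3\delta p$.

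Up to a known constant, each $T_i$ is a fixed linear combination of traces of products of at most $q$ submatrices of $\Sigma$. Estimate each product using independent folds of size $n_0=\lfloor n/q\rfloor$. Note that $\|\Sigma\|^2\le T_1^{2/q}$ and $\|\Sigma\|_F^2\le p^{1-2/q}T_1^{2/q}$. By Lemma 3, the estimate of a product of length $l\le q$ has variance at most
$$T_1^{2l/q}\big\{(1+2p^{1-2/q}/n_0)^l-1\big\}=o(1)\,(1\vee T_1)^2 .$$
Thus $\hat T_i=T_i+o_P(1\vee T_1)$ uniformly over all $\Sigma$.

Reject when $\hat T_1\le2p$, $\hat T_2\le2\delta^2p$ and $\hat T_3\ge4\delta p$. If $T_1>3p$, the first condition fails with probability tending to one. Otherwise all three errors are $o_P(p)$. So the size tends to zero and the power tends to one, both uniformly. For the finitely many $p$ at which the resulting bound on the size exceeds $\alpha$, let the test always accept. ∎

### A.8 Proof of Theorem 6

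There are fewer than $p^2$ pairs, so (i) follows from Theorem 3(i) and the union bound.

For (ii), the event in Section A.5 concerns only the rows of $\hat\Omega$. On it, the pilots of all pairs are accurate simultaneously. At level $\alpha/p^3$ we have $N=O(\log p)=o(n)$, so $\varepsilon+N/n=O(s\log p/n)$. Theorem 3(ii) and the union bound give the claim.

For (iii), let $e$ be the interacting pair and put $\phi=1\{e\in\mathcal D\}/(|\mathcal D|\vee1)$. Under any distribution for which $e$ is null, $\phi\le\mathrm{FDP}$. So $\phi$ is a valid randomized test for that pair. Under the true distribution, $1\{\mathcal D\ne\emptyset\}=\phi+\mathrm{FDP}$. Take expectations and apply (5). ∎

## References

Bradic J, Fan J, Zhu Y. Testability of high-dimensional linear models with nonsparse structures. Ann Statist. 2022; 50:615–639.

Cai TT, Liu W, Luo X. A constrained ℓ1 minimization approach to sparse precision matrix estimation. J Amer Statist Assoc. 2011; 106:594–607.

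Cai TT, Ma Z. Optimal hypothesis testing for high dimensional covariance matrices. Bernoulli. 2013; 19:2359–2388.

Candès E, Fan Y, Janson L, Lv J. Panning for gold: 'model-X' knockoffs for high dimensional controlled variable selection. J R Statist Soc B. 2018; 80:551–577.

Davidson KR, Szarek SJ. Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, Vol. 1. Elsevier; 2001:317–366.

Exact optimal inference for normal covariance matrices. Preprint, arXiv:2612.47163.

Jiang T, Qi Y. Likelihood ratio tests for high-dimensional normal distributions. Scand J Statist. 2015; 42:988–1009.

Jiang T, Yang F. Central limit theorems for classical likelihood ratio tests for high-dimensional normal distributions. Ann Statist. 2013; 41:2029–2074.

Kong W, Valiant G. Spectrum estimation from samples. Ann Statist. 2017; 45:2218–2247.

Li J, Chen SX. Two sample tests for high-dimensional covariance matrices. Ann Statist. 2012; 40:908–940.

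Liu W. Gaussian graphical model estimation with false discovery rate control. Ann Statist. 2013; 41:2948–2978.

Lundborg AR, Shah RD, Peters J. Conditional independence testing in Hilbert spaces with applications to functional data analysis. J R Statist Soc B. 2022; 84:1821–1850.

Onatski A, Moreira MJ, Hallin M. Asymptotic power of sphericity tests for high-dimensional data. Ann Statist. 2013; 41:1204–1231.

Ramdas A, Isenberg D, Singh A, Wasserman L. Minimax lower bounds for linear independence testing. 2016. arXiv:1601.06259.

Raskutti G, Wainwright MJ, Yu B. Restricted eigenvalue properties for correlated Gaussian designs. J Mach Learn Res. 2010; 11:2241–2259.

Ren Z, Sun T, Zhang CH, Zhou HH. Asymptotic normality and optimalities in estimation of large Gaussian graphical models. Ann Statist. 2015; 43:991–1026.

Shah RD, Peters J. The hardness of conditional independence testing and the generalised covariance measure. Ann Statist. 2020; 48:1514–1538.

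Srivastava MS. Some tests criteria for the covariance matrix with fewer observations than the dimension. Acta Comment Univ Tartu Math. 2006; 10:77–93.

Sugiura N, Nagao H. Unbiasedness of some test criteria for the equality of one or two covariance matrices. Ann Math Statist. 1968; 39:1686–1692.

Xia Y, Cai T, Cai TT. Multiple testing of submatrices of a precision matrix with applications to identification of between pathway interactions. J Amer Statist Assoc. 2018; 113:328–339.
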